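# Assisted Learning Faster than Gradient Descent by Reweighting Reference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Assisted learning lets an organization improve its model through a few exchanges with a service provider, while each side keeps its data. On smooth nonconvex losses, the AssistDeep algorithm of Chen et al. (2023) reduces the squared gradient norm to $O(R^{-1/2})$ in $R$ rounds. The best distributed methods that we know of reach $O(R^{-1})$. We propose AssistMW, in which the provider imitates the learner's loss by reweighting a set of reference samples. If some reweighting with relative entropy at most $K\ge1$ reproduces that loss, the rate becomes $O(\sqrt K\,R^{-3/2})$. This covers every empirical risk with uniformly smooth per-sample losses and $b$-bit samples, with $K=b$ and no similarity between the two datasets. In general, AssistMW competes with the best reweighting, which neither side needs to know. A lower bound shows that our rate is optimal, up to the square root of a logarithm, among protocols that access the private data only through the two local losses.

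## 1 Introduction

A clinic or a regional bank often has too few records to train a reliable model, and the records it has may cover some classes much better than others. A larger institution could help, but regulations keep the two datasets apart and every consultation is expensive. The main measure of efficiency is therefore the number of consultations, or assistance rounds.

Chen et al. (2023) formalized this situation and introduced AssistDeep. A learner and a provider take turns running $T$ gradient steps on their own data, and each restarts from the other's checkpoint of lowest global loss $f$. Suppose that $f$ is $L$-smooth, that the gradients encountered are bounded by $G$, and that the initial gap is $\Delta$. The proof of their main theorem gives

$$\min_{r<R}\|\nabla f(\theta^r)\|^2\le\sqrt{12LTG^2\Delta/R}.\tag{1}$$

Thus $O(\epsilon^{-4})$ rounds suffice to reach $\|\nabla f\|\le\epsilon$.

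Exchanging gradients lowers this to $O(\epsilon^{-2})$ rounds. Drift-corrected local training improves the constant when the two losses have similar Hessians, but it leaves the exponent unchanged. Moreover, imbalance is exactly the situation in which the Hessians may differ substantially.

These methods leave one resource unused. The two organizations train the same model with the same loss, so the provider can evaluate the loss of any hypothetical sample. What it lacks is the weight that the learner's data puts on each sample. In this work, we let the provider learn useful weights from the losses and gradients that are exchanged anyway. Its imitation of the learner improves over time, and it can then train for longer between rounds.

### 1.1 Our Contributions

We develop AssistMW, a deterministic algorithm that exchanges two new checkpoints per round. Theorem 1 shows that its output satisfies

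$$\|\nabla f(\hat\theta)\|^2=O\!\left(\frac{\Delta}{R}\,\inf_\mu\left\{\delta(\mu)+H\sqrt{\frac{\mathrm{KL}(\mu\|\pi)}{R}}+2^{-R/2}L\right\}\right).$$

Here $\mu$ ranges over reweightings of the reference samples, $\pi$ is the initial weighting, $\delta(\mu)$ is the Hessian dissimilarity that remains after reweighting, and $H\le2L$. No gradient bound is needed. The known $O(1/R)$ rates are special cases. When $\delta(\mu)=0$ for some $\mu$, the number of rounds drops to $O(\epsilon^{-4/3})$. The total number of local steps stays within a constant factor of the bound for centralized gradient descent.

We then prove that this rate cannot be improved by more than the square root of a logarithm (Theorem 2). The lower bound allows randomization, unlimited messages and polynomially many local oracle calls. It also shows that smoothness of the two local losses alone permits no rate faster than $1/R$, so some additional structure is necessary.

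Finally, we show that the exponent in (1) is exact for AssistDeep with any constant learning rate (Proposition 2). A sharper analysis of that algorithm could not have given our result.

### 1.2 Related Work

**Assisted learning.** Xian et al. (2020) introduced assisted learning for parties that hold different features. We work in the setting of Chen et al. (2023), where the parties hold different samples. We keep their device of selecting checkpoints by global loss.

**Distributed learning.** The linear correction in our local training comes from DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). Woodworth et al. (2023) apply it to a fixed proxy loss. The closest guarantees to ours have order $\delta\Delta/R$ under Hessian dissimilarity $\delta$ (Patel et al., 2022; X. Jiang et al., 2024; Tovmasyan et al., 2026). Patel et al. prove that this is optimal for zero-respecting algorithms. For general black-box objectives, polynomially many parallel queries also fail to beat gradient descent in high dimension (Zhou et al., 2025). Our lower bound adapts the chain idea of Carmon et al. (2020), with links assigned alternately to the two parties as in Arjevani and Shamir (2015).

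**Multiplicative weights.** Our weight update and its relative-entropy analysis are those of exponentiated gradient regression (Kivinen and Warmuth, 1997). Maintaining a synthetic distribution that is corrected after wrong answers is the idea behind private multiplicative weights (Hardt and Rothblum, 2010; Ullman, 2015), and it also appears in statistical query complexity (Feldman, 2017). Applied directly to per-sample gradients bounded by $G$, that idea gives $O(G^2K/\epsilon^2)$ corrections, which has the same exponent as gradient descent. Weights that match gradients are also used for data selection (Killamsetty et al., 2021).

**Learning curvature online.** R. Jiang et al. (2023, 2025) learn a Hessian matrix from normalized secant errors and obtain faster quasi-Newton methods. We borrow the idea of learning from such errors. Their gains require a Lipschitz Hessian and depend on the model dimension. We learn a distribution over samples, and our bound has neither restriction.

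## 2 Assisted Learning with Reference Data

Throughout, $\mathsf L$ is the learner and $\mathsf P$ is the provider. Norms are Euclidean and logarithms are natural. A function $h$ is $L$-smooth if $\operatorname{Lip}(\nabla h)\le L$.

### 2.1 Problem Formulation

The parties hold differentiable losses $f_{\mathsf L},f_{\mathsf P}:\mathbb R^d\to\mathbb R$ and seek an approximate stationary point of $f=f_{\mathsf L}+f_{\mathsf P}$. We follow the rules of Chen et al. (2023).

> **Assisted Learning Protocols**
>
> 1. Samples stay with their owner.
> 2. A round consists of one message in each direction, and rounds are scarce.
> 3. Local computation and message length are not charged.

The provider also has a *reference family*. This is a finite collection of differentiable functions $\{\ell_z\}_{z\in\mathcal Z}$ with a prior distribution $\pi$ of full support. For a distribution $\mu$ on $\mathcal Z$, define

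$$\ell_\mu=\sum_z\mu(z)\ell_z,\qquad \delta(\mu)=\operatorname{Lip}(\nabla f_{\mathsf L}-\nabla\ell_\mu).$$

The main example is empirical risk minimization. With $n$ samples in total, of which the learner owns a known fraction $\alpha$, we take

$$f_{\mathsf L}=\frac1n\sum_{z\in\mathcal D^{(\mathsf L)}}\ell(\cdot\,;z),\qquad f_{\mathsf P}=\frac1n\sum_{z\in\mathcal D^{(\mathsf P)}}\ell(\cdot\,;z),\qquad \ell_z=\alpha\,\ell(\cdot\,;z).\tag{2}$$

The set $\mathcal Z$ may be the provider's dataset, a public dataset, or the set of all possible samples.

### 2.2 AssistMW for Assisted Deep Learning

**Algorithm 1: AssistMW**

**Input:** model $\theta^0$, constants $L,H>0$, reference family, number of rounds $R$.

Set $w_1=\pi$ and $T_1=1$. The learner sends $f_{\mathsf L}(\theta^0)$ and $\nabla f_{\mathsf L}(\theta^0)$.

**For** $r=1,\dots,R$:

- **Provider $\mathsf P$ trains.**
  - Set $y_0=\theta^{r-1}$. If $\nabla f(y_0)=0$, stop and output $y_0$.
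  - For $t=0,\dots,T_r-1$, set $y_{t+1}=y_t-g_t/L$, where
  $$g_t=\nabla f_{\mathsf P}(y_t)+\nabla\ell_{w_r}(y_t)+\nabla f_{\mathsf L}(y_0)-\nabla\ell_{w_r}(y_0).$$
  - Let $\theta^r_{\min}$ be an iterate $y_t$, $t<T_r$, with the smallest $\|g_t\|$. Let $\theta^r_{\rm end}=y_{T_r}$.
  - Send $y_0,\theta^r_{\min},\theta^r_{\rm end}$ with the values and gradients of $f_{\mathsf P}$ there.
- **Learner $\mathsf L$ selects.**
  - Let $\theta^r$ minimize $f$ over $\{\theta^{r-1},\theta^r_{\min},\theta^r_{\rm end}\}$.
  - Send the values and gradients of $f_{\mathsf L}$ at the two new checkpoints.
- **Provider $\mathsf P$ adapts.**
  - Compute $w_{r+1}$ by (4).
  - Set $T_{r+1}=2T_r$ if (5) holds, and $T_{r+1}=T_r/2$ otherwise.

**Output:** the point $\hat\theta\in\{\theta^r_{\min}\}_{r\le R}$ with the smallest $\|\nabla f\|$.

Each round has three ingredients.

(1) The provider trains as if the learner's loss were $\ell_{w_r}$, corrected to have the right gradient at the starting point. By Cauchy–Schwarz, its iterates stay within distance

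$$D_r=\frac1L\Big(T_r\sum_{t<T_r}\|g_t\|^2\Big)^{1/2}$$

of $y_0$. We have $D_r>0$ because $g_0=\nabla f(y_0)\neq0$.

(2) The learner's reply shows how well the curvature was imitated. For a differentiable function $h$, define the vector

$$\Phi_r(h)=\left(\frac{\nabla h(\theta^r_{\min})-\nabla h(y_0)}{D_r},\ \frac{h(\theta^r_{\rm end})-h(y_0)-\langle\nabla h(y_0),\theta^r_{\rm end}-y_0\rangle}{D_r^2/2}\right)\in\mathbb R^{d+1}.\tag{3}$$

The provider computes the error $e_r=\Phi_r(f_{\mathsf L}-\ell_{w_r})$ and sets

$$w_{r+1}(z)\ \propto\ w_r(z)\exp\!\left(-\frac{\langle e_r,\Phi_r(f_{\mathsf L}-\ell_z)\rangle}{2H^2}\right).\tag{4}$$

(3) The round is *successful* if

$$T_r\,\|\nabla f(\theta^r_{\min})\|^2\le9L\,\big(f(\theta^{r-1})-f(\theta^r_{\rm end})\big).\tag{5}$$

Up to a constant, this is the progress that $T_r$ centralized gradient steps would guarantee.

**Discussions.**

- The learner's last reply is unnecessary, so $R$ rounds use the same sequence of $2R$ messages as AssistDeep. Each message has $O(d)$ numbers.
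- The learner discloses only values and gradients of its total loss. Two consecutive checkpoints of full-gradient AssistDeep also disclose such a gradient. We make no formal privacy claim.
- A local step costs one pass over the provider's data and the reference set, and a weight update costs a constant number of such passes.

### 2.3 Convergence Analysis of AssistMW

**Assumption 1.**

1. The global loss $f$ is $L$-smooth, and $f(\theta^0)-\inf f\le\Delta$.
2. For every $z\in\mathcal Z$, the function $f_{\mathsf P}+\ell_z$ is $L$-smooth and $f_{\mathsf L}-\ell_z$ is $H$-smooth.

The last condition follows from the others with $H=2L$, and we name $H$ separately because it can be much smaller. In (2), if every per-sample loss is $L$-smooth, all the smoothness conditions hold with $H=2\alpha L$.

Item 1 is the first assumption of Chen et al. (2023). Given item 1, item 2 can always be met with the single reference function $-f_{\mathsf P}$ and $H=L$. Our theorem therefore applies to every problem that theirs does.

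Checkpoint selection makes a poor imitation harmless, and a good imitation makes the round successful.

**Proposition 1.** *Under Assumption 1, the sequence $f(\theta^r)$ is nonincreasing. Round $r$ is successful if $T_r=1$ or $\|e_r\|\le L/(2T_r)$. In particular, every $T_r$ is a positive integer.*

Our main result follows. All proofs are in the appendix.

**Theorem 1.** *Let Assumption 1 hold and run AssistMW for $R\ge1$ rounds. Let $N_R=T_1+\dots+T_R$. Unless the algorithm stops at an exact stationary point, every distribution $\mu$ on $\mathcal Z$ satisfies*

$$\|\nabla f(\hat\theta)\|^2\ \le\ \frac{27L\Delta}{N_R}\ \le\ \frac{972\,\Delta}{R}\left(\delta(\mu)+H\sqrt{\frac{\mathrm{KL}(\mu\|\pi)}{R}}+2^{-R/2}L\right).\tag{6}$$

The first inequality compares local steps with centralized steps. The second shows how many local steps fit into $R$ rounds. The algorithm does not use $\mu$, $\delta(\mu)$ or $\Delta$, and it can be stopped at any time.

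**Corollary 1.** *Under Assumption 1, stop AssistMW as soon as $\|\nabla f(\theta^r_{\min})\|\le\epsilon$. For every $\mu$, the number of rounds is*

$$O\!\left(\frac{\delta(\mu)\Delta}{\epsilon^2}+\mathrm{KL}(\mu\|\pi)^{1/3}\Big(\frac{H\Delta}{\epsilon^2}\Big)^{2/3}+\log\Big(2+\frac{L\Delta}{\epsilon^2}\Big)\right),$$

*and the total number of local steps is at most $1+81L\Delta/\epsilon^2$.*

We next specialize to empirical risks.

**Corollary 2.** *Consider (2) with $L$-smooth per-sample losses and initial gap at most $\Delta$. Use $H=2\alpha L$ and the uniform prior.*

*(a) Arbitrary data. Suppose that every sample is stored in $b$ bits, and let $\mathcal Z$ be the set of all possible samples. For any two datasets,*

$$\|\nabla f(\hat\theta)\|^2\le\frac{972\,L\Delta}{R}\left(2\alpha\sqrt{b/R}+2^{-R/2}\right).$$

*(b) Imbalanced data. Let $\mathcal Z$ index the provider's samples. Suppose that both datasets can be divided into groups, with proportions $p^{\mathsf L}$ and $p^{\mathsf P}$, and that every group occurs in the provider's data. Suppose also that, on each group present in the learner's data, the two parties' average losses differ by a $\delta_0$-smooth function. Then*

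$$\|\nabla f(\hat\theta)\|^2\le\frac{972\,\Delta}{R}\left(\alpha\delta_0+2\alpha L\sqrt{\mathrm{KL}(p^{\mathsf L}\|p^{\mathsf P})/R}+2^{-R/2}L\right).$$

*Neither party needs to know the groups.*

Part (a) is independent of the model dimension and of the total sample size. It improves on the order $\alpha L\Delta/R$ once $R\gg b$. Its computation is exponential in $b$, which the protocols permit but which is impractical for large samples.

Part (b) uses only weighted training on the provider's own data. If the provider is balanced over $C$ groups, the relative entropy is at most $\log C$, however imbalanced the learner is. Imbalance then enters only the $R^{-3/2}$ term.

### 2.4 Comparison with AssistDeep and Federated Learning

With the single reference function $-f_{\mathsf P}$, Theorem 1 gives $O(L\Delta/R)$, the rate of distributed gradient descent. This already removes $G$ and $T$ from (1) and doubles the exponent. AssistDeep itself cannot achieve that rate.

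**Proposition 2.** *For all $L,G,\Delta>0$ and $R\ge1$, there is a problem on $\mathbb R^2$ with initial gap at most $\Delta$, in which $f,f_{\mathsf L},f_{\mathsf P}$ are $L$-smooth and $G$-Lipschitz, with the following property. Run full-gradient AssistDeep with any constant learning rate and any numbers of local steps, using all local iterates, including the initial one, as checkpoints. Then for all $r\le R$,*

$$\|\nabla f(\theta^r)\|^2\ge\min\left\{\sqrt{\frac{LG^2\Delta}{320R}},\ L\Delta,\ \frac{G^2}{64}\right\}.$$

For federated methods, take the reference family of Corollary 2(b) and let $\bar f_{\mathsf P}$ be the provider's average loss. Then $f_{\mathsf L}-\ell_\pi=f-\bar f_{\mathsf P}$, so $\delta(\pi)$ is the usual Hessian dissimilarity between the provider and the global loss. Choosing $\mu=\pi$ in (6) recovers the rate $\delta(\pi)\Delta/R$, up to an exponentially small term. Under imbalance, $\delta(\pi)$ can be of order $\alpha L$ even when $\delta_0=0$.

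| Method | Squared gradient norm | Rounds in terms of $\epsilon$ |
|---|---|---|
| AssistDeep | $\sqrt{LTG^2\Delta/R}$ | $\epsilon^{-4}$ |
| Distributed gradient descent | $L\Delta/R$ | $\epsilon^{-2}$ |
| Drift-corrected local training | $\delta(\pi)\Delta/R$ | $\epsilon^{-2}$ |
| AssistMW, if $\delta(\mu)=0$ and $\mathrm{KL}(\mu\Vert\pi)\le K$ | $H\Delta\sqrt K/R^{3/2}+2^{-R/2}L\Delta$ | $\epsilon^{-4/3}$ |

There is no conflict with the lower bound of Patel et al. (2022). A zero-respecting method moves only in coordinates revealed by gradients of the local losses, whereas reference losses can reveal others.

## 3 Limits of Assisted Learning

We now ask whether a better use of the reference family could give a still faster rate.

### 3.1 Problem Formulation

A party that may read individual samples and send arbitrary messages could transmit its dataset. A lower bound therefore needs a precise form of the rule against data sharing.

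An *aggregate protocol* with $R$ rounds has $2R+1$ turns, which alternate between the parties and begin with the learner. In each turn, the active party makes at most $B$ adaptive queries at arbitrary points. Each query returns the value and gradient of that party's own loss. The private data is accessed in no other way. The reference family is public, and computation, randomness and communication are unrestricted. The output may be any point.

This class contains AssistMW and the full-gradient versions of AssistDeep, FedAvg and SCAFFOLD.

### 3.2 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $H,\Delta>0$, $\bar\delta\in[0,H]$ and $K\ge2$, and let $R,B\ge1$ be integers. There is a reference family with uniform prior such that, for every aggregate protocol, some problem has these properties:*

1. *Assumption 1 holds with $L=H$.*
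2. *Some $\mu$ has $\delta(\mu)\le\bar\delta$ and $\mathrm{KL}(\mu\|\pi)\le K$.*
3. *With probability at least $1/2$, the output satisfies*

$$\|\nabla f(\hat\theta)\|^2\ge\frac{c\,\Delta}{R}\left(\bar\delta+\frac{H}{\sqrt{\log(2BR)}}\min\Big\{1,\sqrt{K/R}\Big\}\right).\tag{7}$$

*If $\bar\delta=0$, the problem has the form (2) with $\alpha=1/2$, $H$-smooth per-sample losses and $\log|\mathcal Z|=O(K\log(2BR))$.*

On this class, applying Theorem 1 to both $\mu$ and $\pi$ gives an upper bound of the form (7) without the logarithm. By the first inequality of (6), we may stop once $N_r\ge R^{3/2}$, so $B=O(R^{3/2})$ queries per turn suffice. For polynomial budgets of at least this size, the two theorems match within a factor $O(\sqrt{\log(2R)})$.

The case $\bar\delta=H$ shows that $L\Delta/R$ is unavoidable when the reference family is uninformative.

## 4 Conclusion

A provider that knows the per-sample loss can learn to imitate the learner's curvature while it trains. When some reweighting of its reference data reproduces the learner's loss, the number of assistance rounds is $O(\epsilon^{-4/3})$, and this exponent is optimal for aggregate protocols. Otherwise, the $\epsilon^{-2}$ term is governed by the dissimilarity that remains after reweighting.

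Our study is theoretical and uses exact gradients, as does the theorem it improves. The lower bound does not restrict the number of samples, so very small datasets may allow fewer rounds. Extensions to minibatch training and to differentially private replies remain open.

## A Appendix

### A.1 Proof of Proposition 1

The loss is nonincreasing because $\theta^{r-1}$ is a candidate for $\theta^r$.

If $T_r=1$, then $\theta^r_{\min}=y_0$ and $\theta^r_{\rm end}=y_0-\nabla f(y_0)/L$. Smoothness of $f$ gives

$$\|\nabla f(y_0)\|^2\le2L\big(f(y_0)-f(\theta^r_{\rm end})\big),$$

which implies (5). So the value $1$ is never halved, and every $T_r$ belongs to $\{1,2,4,\dots\}$.

Now write $T=T_r$ and suppose that $\|e_r\|\le L/(2T)$. Let $h=f_{\mathsf L}-\ell_{w_r}$ and define

$$M(y)=f_{\mathsf P}(y)+\ell_{w_r}(y)+h(y_0)+\langle\nabla h(y_0),y-y_0\rangle.$$

This function is a convex combination of $L$-smooth functions plus an affine function, so it is $L$-smooth. It satisfies $M(y_0)=f(y_0)$ and $\nabla M(y_t)=g_t$. With $S=\sum_{t<T}\|g_t\|^2$, the descent lemma and the choice of $\theta^r_{\min}$ give

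$$M(\theta^r_{\rm end})\le f(y_0)-\frac S{2L},\qquad \|\nabla M(\theta^r_{\min})\|\le\sqrt{S/T}.$$

Moreover, $f(y)-M(y)=h(y)-h(y_0)-\langle\nabla h(y_0),y-y_0\rangle$. Using (3) and $D_r^2=TS/L^2$, we obtain

$$f(\theta^r_{\rm end})\le f(y_0)-\frac S{2L}+\frac{\|e_r\|D_r^2}{2}\le f(y_0)-\frac S{4L},$$

$$\|\nabla f(\theta^r_{\min})\|\le\sqrt{S/T}+\|e_r\|D_r\le\tfrac32\sqrt{S/T}.$$

Hence $T\|\nabla f(\theta^r_{\min})\|^2\le\frac94S\le9L\big(f(y_0)-f(\theta^r_{\rm end})\big)$, which is (5). ∎

### A.2 Proof of Theorem 1

Fix $\mu$, and write $\delta=\delta(\mu)$ and $K=\mathrm{KL}(\mu\|\pi)$.

**Step 1: a third of the local steps lie in successful rounds.** Let $\mathcal S\subseteq\{1,\dots,R\}$ be the set of successful rounds. The increment $T_{r+1}-T_r$ equals $T_r$ for $r\in\mathcal S$ and $-T_r/2$ otherwise. Therefore

$$\sum_{r\in\mathcal S}T_r-\frac12\sum_{r\notin\mathcal S}T_r=T_{R+1}-1\ge0,$$

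and so $N_R\le3\sum_{r\in\mathcal S}T_r$. Since $f(\theta^r)\le f(\theta^r_{\rm end})$ and the loss never increases, summing (5) over $\mathcal S$ gives

$$\|\nabla f(\hat\theta)\|^2\sum_{r\in\mathcal S}T_r\le9L\sum_{r=1}^R\big(f(\theta^{r-1})-f(\theta^r)\big)\le9L\Delta.$$

This proves the first inequality of (6).

**Step 2: the total imitation error is bounded.** The map $\Phi_r$ is linear. Both checkpoints lie within $D_r$ of $y_0$, so each of the two components of $\Phi_r(h)$ has norm at most $\operatorname{Lip}(\nabla h)$. Thus

$$\|\Phi_r(h)\|\le\sqrt2\operatorname{Lip}(\nabla h).$$

Let $X(z)=\langle e_r,\Phi_r(f_{\mathsf L}-\ell_z)\rangle$. Then

$$|X(z)|\le\sqrt2H\|e_r\|,\qquad \mathbb E_{w_r}X=\|e_r\|^2,\qquad \mathbb E_\mu X\le\sqrt2\,\delta\|e_r\|.$$

Hoeffding's lemma states that $\log\mathbb E e^{-\gamma X}\le-\gamma\,\mathbb EX+\gamma^2a^2/2$ whenever $|X|\le a$. With $\gamma=1/(2H^2)$, the update (4) therefore gives

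$$\begin{aligned}
\mathrm{KL}(\mu\|w_{r+1})-\mathrm{KL}(\mu\|w_r)
&=\gamma\,\mathbb E_\mu X+\log\mathbb E_{w_r}e^{-\gamma X}\\
&\le\gamma\Big(\sqrt2\,\delta\|e_r\|-\tfrac12\|e_r\|^2\Big)\\
&\le\gamma\Big(2\delta^2-\tfrac14\|e_r\|^2\Big).
\end{aligned}$$

Relative entropy is nonnegative, so summing over $r$ yields

$$\sum_{r=1}^R\|e_r\|^2\le8R\delta^2+8H^2K.\tag{8}$$

**Step 3: small errors force long rounds.** Put $\lambda_r=L/T_r$, so that $\lambda_1=L$. After a successful round, $\lambda_{r+1}=\lambda_r/2$. After any other round, $\lambda_{r+1}=2\lambda_r$, and Proposition 1 gives $\lambda_r<2\|e_r\|$. In both cases,

$$\lambda_{r+1}^2\le\tfrac14\lambda_r^2+15\|e_r\|^2.$$

Unrolling this recursion gives

$$\lambda_r^2\le4^{1-r}L^2+15\sum_{j<r}4^{\,j+1-r}\|e_j\|^2.$$

Let $\mathcal I=\{\lfloor R/2\rfloor+1,\dots,R\}$ and $\Gamma=\delta+H\sqrt{K/R}+2^{-R/2}L$. Summing the geometric series and applying (8), we get

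$$\sum_{r\in\mathcal I}\lambda_r^2\le\tfrac43\,4^{-\lfloor R/2\rfloor}L^2+20\sum_{r=1}^R\|e_r\|^2\le\tfrac83\,2^{-R}L^2+160(R\delta^2+H^2K)\le160R\,\Gamma^2.$$

Since $x\mapsto x^{-1/2}$ is convex and $|\mathcal I|\ge R/2$, Jensen's inequality gives

$$\frac{N_R}{L}\ge\sum_{r\in\mathcal I}\frac1{\lambda_r}\ge\frac{|\mathcal I|^{3/2}}{\big(\sum_{r\in\mathcal I}\lambda_r^2\big)^{1/2}}\ge\frac{R}{\sqrt{1280}\,\Gamma}\ge\frac R{36\,\Gamma}.$$

As $27\cdot36=972$, the second inequality of (6) follows. ∎

**Remark 1.** The weights need not converge to $\mu$. The proof only uses their accuracy at the checkpoints actually visited. When $\delta=0$, inequality (8) bounds the typical error by $O(H\sqrt{K/R})$, which allows rounds of length about $(L/H)\sqrt{R/K}$. This is the source of the extra factor $\sqrt R$.

### A.3 Proofs of the Corollaries

**Corollary 1.** The bound on rounds follows by making each of the three terms on the right of (6) at most $\epsilon^2/3$.

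Let $r$ be the last round with local training. If $r=1$, there is one local step. Otherwise, the first $r-1$ rounds did not meet the target, so $N_{r-1}\le27L\Delta/\epsilon^2$ by Theorem 1. Since $T_r\le2T_{r-1}$, we have $N_r\le3N_{r-1}\le81L\Delta/\epsilon^2$. ∎

**Corollary 2.** The function $f_{\mathsf P}$ is $(1-\alpha)L$-smooth, while $f_{\mathsf L}$ and every $\ell_z$ are $\alpha L$-smooth. So Assumption 1 holds with $H=2\alpha L$.

For (a), let $\mu$ be the learner's empirical distribution. Then $\ell_\mu=f_{\mathsf L}$ and $\mathrm{KL}(\mu\|\pi)\le\log|\mathcal Z|\le b$.

For (b), let $\mu$ spread mass $p^{\mathsf L}_j$ uniformly over the provider's samples in group $j$. On that group, $\mu/\pi=p^{\mathsf L}_j/p^{\mathsf P}_j$, so $\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(p^{\mathsf L}\|p^{\mathsf P})$. If $\bar f_{\mathsf L,j}$ and $\bar f_{\mathsf P,j}$ denote the group averages, then

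$$f_{\mathsf L}-\ell_\mu=\alpha\sum_{j:\,p^{\mathsf L}_j>0}p^{\mathsf L}_j\,(\bar f_{\mathsf L,j}-\bar f_{\mathsf P,j}).$$

Hence $\delta(\mu)\le\alpha\delta_0$. Theorem 1 gives both claims. ∎

### A.4 Proof of Proposition 2

Let $\epsilon^2$ be the minimum in the statement, and put

$$g=G/2,\qquad \kappa=2\epsilon/g,\qquad \omega=2\epsilon\kappa/L,\qquad Y=\Delta/(2\epsilon).$$

Then $\epsilon\le g/4$ and $L\omega\le g/4$. Define $\varphi$ and $\chi$ by $\varphi(0)=\chi(0)=0$ and

$$\varphi'(s)=\max\{-g/2,\min\{Ls,g/2\}\},\qquad \chi'(y)=\min\{0,-\epsilon+L(y-Y)_+\}.$$

Set $f(s,y)=\varphi(s)+\chi(y)$, $f_{\mathsf L}=gs$ and $f_{\mathsf P}=f-gs$, and start at the origin. All three functions are $L$-smooth and $G$-Lipschitz. The gap is $\epsilon Y+\epsilon^2/(2L)\le\Delta$.

Let $\eta>0$ be the learning rate. The learner changes only $s$, so selecting its best checkpoint cannot increase $|s|$. A provider step increases $s$ by some $a\in[\eta g/2,\,3\eta g/2]$. It increases $y$ by at most $\kappa a$, and so lowers $\chi$ by at most $\epsilon\kappa a=L\omega a/2$. We also have $\varphi(\omega)=L\omega^2/2$ and $\varphi'\ge L\omega$ on $[\omega,\infty)$.

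Suppose first that $\eta g>\omega$. Starting from the origin, every later provider iterate has $s>\omega$, and hence

$$f\ge\varphi(s)-L\omega s/2>0.$$

The algorithm therefore stays at the origin, where $\|\nabla f\|=\epsilon$.

Suppose next that $\eta g\le\omega$. A provider step from a point with $s\ge\omega$ strictly increases $f$. So the selected provider checkpoint is either its starting point or the successor of a point with $s<\omega$. By induction, all selected points have $|s|\le5\omega/2$. Each round then increases $y$ by at most

$$5\omega\kappa=\frac{160\,\epsilon^3}{LG^2}.$$

Because $\epsilon^4\le LG^2\Delta/(320R)$, we have $y\le Y$ throughout the first $R$ rounds. There $|\partial_yf|=\epsilon$. ∎

### A.5 Proof of Theorem 2

We build a chain whose links alternate between the parties, and then express each party's loss as a mixture of small relative entropy.

**Step 1: the chain.** Put

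$$J=2R+2,\qquad Q=2BJ^2,\qquad m=\lceil16\log Q\rceil.$$

There is a set $\mathcal C\subset\{\pm m^{-1/2}\}^m$ of $Q$ unit vectors with pairwise distances at least $1$. Indeed, two independent uniform vectors have inner product above $1/2$ with probability at most $e^{-m/8}$, and $\binom Q2e^{-m/8}<1$.

Fix two infinitely differentiable profiles on $[0,\infty)$, independent of all parameters:

- $\psi_0$ is nonincreasing, equals $1$ on $[0,1/4]$, and vanishes on $[1/3,\infty)$.
- $\zeta$ satisfies $\zeta(t)=t$ on $[0,2]$ and $0\le\zeta'\le1$, and is constant on $[3,\infty)$.

On $\mathbb R^m$, let $\psi(v)=\psi_0(\|v\|)$ and $\rho(v)=\zeta(\|v\|)\,v/\|v\|$, with $\rho(0)=0$. Then $\|\rho\|\le3$. The Jacobian $D\rho$ is symmetric with eigenvalues in $[0,1]$, and it is the identity for $\|v\|\le2$.

Fix $u_0\in\mathcal C$ and draw $u_1,\dots,u_J$ independently and uniformly from $\mathcal C$. For $x=(x_1,\dots,x_J)\in(\mathbb R^m)^J$, with the convention $x_0=u_0$, define

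$$\Lambda_i(x)=\psi(x_{i-1}-u_{i-1})\,\big(3+\langle u_i,\rho(x_i)\rangle\big),$$

$$F_{\mathsf L}=\tfrac14\|x\|^2-\sum_{i\text{ odd}}\Lambda_i,\qquad F_{\mathsf P}=\tfrac14\|x\|^2-\sum_{i\text{ even}}\Lambda_i,\qquad F=F_{\mathsf L}+F_{\mathsf P}.$$

Since $0\le\Lambda_i\le6$, we have $F(0)-\inf F\le6J$. We claim that

$$\|x_J-u_J\|>1/4\quad\Longrightarrow\quad\|\nabla F(x)\|>1/4.\tag{9}$$

Let $i\ge1$ be the first index with $\|x_i-u_i\|>1/4$. Then $\psi(x_{i-1}-u_{i-1})=1$, so

$$\nabla_{x_i}F=x_i-D\rho(x_i)u_i-a\,\nabla\psi(x_i-u_i),$$

where $a=3+\langle u_{i+1},\rho(x_{i+1})\rangle\ge0$ if $i<J$, and $a=0$ if $i=J$. The vector $-\nabla\psi(v)$ is a nonnegative multiple of $v$. If $\|x_i\|\le2$, the displayed gradient is therefore $x_i-u_i$ times a factor of at least $1$. If $\|x_i\|>2$, its last term vanishes and its norm is at least $\|x_i\|-1>1$. This proves (9).

**Step 2: each turn reveals at most one link.** In turn $t$, the active party owns the links whose index has the parity of $t$. Consider a modified execution in which the queries of turn $t$ are answered after deleting all links with $i>t$.

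In this execution, the queries and answers up to turn $t$ depend only on $u_1,\dots,u_t$ and the protocol's randomness. The output $\hat x$ is independent of $u_J$, because there are $J-1$ turns.

A point of $\mathbb R^m$ is at distance less than $1/2$ from at most one element of $\mathcal C$. Hence each of the following events has probability at most $1/Q$:

- a given query $x$ in turn $t$ has $\|x_j-u_j\|<1/2$, for a given $j>t$;
- the output has $\|\hat x_J-u_J\|<1/2$.

There are at most $B(J-1)^2+1\le BJ^2$ such events. With probability at least $1/2$, none occurs.

The deleted links of the active party have $i\ge t+2$. If none of the events occurs, their factors $\psi(x_{i-1}-u_{i-1})$ vanish in a neighborhood of every query. By induction over the queries, the real and modified executions then coincide. By (9), the real output has $\|\nabla F(\hat x)\|>1/4$ with probability at least $1/2$. Averaging gives a fixed choice of $u_1,\dots,u_J$ with this property.

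**Step 3: a linear family containing all the chains.** Let $I=\{1,\dots,J\}\times\mathcal C\times\{0,\dots,m\}$. For $\xi\in[-1,1]^I$, define

$$W_\xi(x)=\sum_{i=1}^J\sum_{u\in\mathcal C}\psi(x_{i-1}-u)\Big(3\,\xi_{i,u,0}+m^{-1/2}\sum_{j=1}^m\xi_{i,u,j}\,\rho_j(x_i)\Big).$$

This is linear in $\xi$. We check that it is $C_0$-smooth for an absolute constant $C_0$.

A radial function with profile $q$ has Hessian eigenvalues $q''(t)$ and $q'(t)/t$. So $\psi$ and its first two derivatives are bounded independently of $m$. For $\|a\|\le1$, write $\langle a,\rho(v)\rangle=\langle a,v\rangle\,q(\|v\|)$ with $q(t)=\zeta(t)/t$. Its Hessian has norm at most $3|q'(t)|+t|q''(t)|$. This is bounded, because $q=1$ on $[0,2]$ and $q$ is a constant multiple of $1/t$ on $[3,\infty)$.

For each $i$, at most one $u$ contributes near any given point, and the vector $(m^{-1/2}\xi_{i,u,j})_{j\ge1}$ has norm at most $1$. The $i$-th summand of $W_\xi$ thus has a Hessian bounded by an absolute constant. Each block of $x$ occurs in at most two summands, which proves the claim.

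Define $\xi^{\mathsf L}\in\{0,\pm1\}^I$ by

$$\xi^{\mathsf L}_{i,u_{i-1},0}=1,\qquad \xi^{\mathsf L}_{i,u_{i-1},j}=\sqrt m\,(u_i)_j\qquad(i\text{ odd},\ 1\le j\le m),$$

with all other entries zero. Define $\xi^{\mathsf P}$ in the same way from the even indices. Then

$$F_{\mathsf L}=\tfrac14\|x\|^2-W_{\xi^{\mathsf L}},\qquad F_{\mathsf P}=\tfrac14\|x\|^2-W_{\xi^{\mathsf P}}.$$

Both are $C_1$-smooth, where $C_1=C_0+1/2$.

**Step 4: the reference family.** Let $k=\lfloor K/\log3\rfloor\ge K/3$. Divide the links into $k$ groups, possibly empty, of at most $\lceil J/k\rceil$ links each. This partitions $I$ into sets $I_1,\dots,I_k$. Put

$$\beta=\Big\lceil\sqrt{(m+1)\lceil J/k\rceil}\,\Big\rceil^{-1}.$$

Since $J\le4R$ and $m=O(\log(2BR))$, there is an absolute constant $c_1>0$ with

$$\beta\ge\frac{c_1}{\sqrt{\log(2BR)}}\min\Big\{1,\sqrt{K/R}\Big\}.\tag{10}$$

Let $A$ be a power of two with $|I|\le A<2|I|$. Assign distinct rows $\chi_\iota\in\{\pm1\}^A$ of a Hadamard matrix to the indices $\iota\in I$. Take

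$$\mathcal Z=\big(\{\pm1\}\times\{1,\dots,A\}\big)^k$$

with the uniform prior. For $z=((s_g,a_g))_{g\le k}$ and $\iota\in I_g$, put $\xi_\iota(z)=s_g\chi_\iota(a_g)$. Define

$$\tilde\ell_z=\tfrac14\|x\|^2-\beta^{-1}W_{\xi(z)}.$$

These functions are $(C_1/\beta)$-smooth. They do not depend on $u_1,\dots,u_J$, so making them public does not affect Step 2. Also, $\log|\mathcal Z|=k\log(2A)=O(K\log(2BR))$.

We now write $F_{\mathsf L}$ as a mixture. Fix a group $g$, and let $v$ be the restriction of $\beta\xi^{\mathsf L}$ to $I_g$. The choice of $\beta$ gives $\|v\|\le1$. Put $\hat v(a)=\sum_{\iota\in I_g}v_\iota\chi_\iota(a)$, and let $\mathbb E$ denote the uniform average over $(s,a)$. Orthogonality of the rows gives

$$\mathbb E\,\hat v^2=\|v\|^2\le1,\qquad \mathbb E[\hat v\chi_\iota]=v_\iota.$$

Define

$$p_g(s,a)=1-\mathbb E|\hat v|+|\hat v(a)|+s\,\hat v(a).$$

This is nonnegative because $\mathbb E|\hat v|\le1$. Direct computation gives

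$$\mathbb E\,p_g=1,\qquad \mathbb E[p_g\,s\,\chi_\iota]=v_\iota,\qquad \mathbb E\,p_g^2=1+\operatorname{Var}|\hat v|+\mathbb E\,\hat v^2\le3.$$

So $p_g$ is a probability density, and Jensen's inequality gives $\mathbb E[p_g\log p_g]\le\log\mathbb E\,p_g^2\le\log3$.

Let $\mu$ be the product of these $k$ distributions. Then

$$\mathrm{KL}(\mu\|\pi)\le k\log3\le K,\qquad \mathbb E_\mu\,\xi(z)=\beta\xi^{\mathsf L}.$$

By linearity, $\tilde\ell_\mu=F_{\mathsf L}$. The same construction gives $\nu$ with $\tilde\ell_\nu=F_{\mathsf P}$. All the probabilities are rational, so $\mu$ and $\nu$ are the empirical distributions of two finite datasets of equal size, with repetitions allowed.

**Step 5: scaling.** For $\sigma>0$, put $\tau^2=\Delta/(6J\sigma)$. Replace each function $h$ above by $\theta\mapsto\sigma\tau^2h(\theta/\tau)$, and take $\theta^0=0$. Smoothness constants are multiplied by $\sigma$, and the gap becomes at most $\Delta$. By Step 2, with probability at least $1/2$,

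$$\|\nabla f(\hat\theta)\|^2\ge\frac{\sigma^2\tau^2}{16}=\frac{\sigma\Delta}{96J}\ge\frac{\sigma\Delta}{384R}.\tag{11}$$

We use one of two choices.

- Take $\sigma=\beta H/(2C_1)$ and the scaled family of Step 4. All reference functions and both local losses are $(H/2)$-smooth. Assumption 1 holds with $L=H$, and $\delta(\mu)=0$. The problem has the form (2) with $\alpha=1/2$ and $\ell(\cdot\,;z)=2\ell_z$.
- If $\bar\delta>0$, take $\sigma=\bar\delta/(2C_1)$ and the single reference function $0$. Both local losses are $(\bar\delta/2)$-smooth. Assumption 1 holds with $L=H$, and $\mu=\pi$ has $\delta(\mu)\le\bar\delta$ and zero relative entropy.

Choose the one with the larger $\sigma$. Then $\sigma\ge(\bar\delta+\beta H)/(4C_1)$, and (7) follows from (10) and (11). ∎
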